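# Multiscale Guided Variational Decomposition Solves Meyer's Model in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer's TV–G model is the reference formulation of cartoon–texture decomposition, but its cost has led to many surrogates. Lanza, Morigi, Wen and Yang recently proposed a quadratic surrogate with two adaptive weight maps and argued heuristically that reweighting can imitate both of Meyer's norms. We prove this in a strong quantitative form. For every image with $n$ pixels and all regularization parameters, an explicit guide built from window averages reaches an expected energy within a factor $1+\varepsilon$ of Meyer's minimum after $O(\log^3 n+\varepsilon^{-4}\log^2 n)$ quadratic solves. Each solve takes nearly linear time. To our knowledge, this is the first nearly linear time algorithm for Meyer's model. Adaptivity is essential: the best linear filter loses a factor of order $\sqrt n$.

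## 1. Introduction

The separation of an image $f\in\mathbb R^n$ into a piecewise smooth cartoon $c$ and an oscillating texture $t$ is a basic problem of imaging. Meyer [2] proposed to measure the two parts by

$$\|c\|_{\rm TV}=\sum_i|(\nabla c)_i|,\qquad \|t\|_G=\min\{\max_i|\xi_i|:\ t=\operatorname{div}\xi\},$$

where $|\cdot|$ is the Euclidean length in $\mathbb R^2$ and $\operatorname{div}=-\nabla^\top$. His model has an unconstrained and a constrained form:

$$E^*=\min_{c,t}E(c,t),\qquad E(c,t)=\tfrac12\|f-c-t\|_2^2+\lambda_1\|c\|_{\rm TV}+\lambda_2\|t\|_G,\tag{1.1}$$

$$E_0^*=\min_cE_0(c),\qquad E_0(c)=\|c\|_{\rm TV}+\lambda\|f-c\|_G.\tag{1.2}$$

Both couple an $\ell_1$ term to an $\ell_\infty$ term through the second-order operator $\nabla\operatorname{div}$, and both are regarded as numerically difficult. For this reason Lanza, Morigi, Wen and Yang [1] introduced the Guided Variational Decomposition (GVD) model

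$$\min_{c,\xi}\ \tfrac12\|f-c-\operatorname{div}\xi\|_2^2+\tfrac{\lambda_1}2\|\nabla c\|_{W_1}^2+\tfrac{\lambda_2}2\|\xi\|_{W_2}^2 .\tag{1.3}$$

Between solves, a *guide* updates the diagonal weights $W_1,W_2$, using either local variance estimates or a neural network. A few solves work well in their experiments. Their analysis gives convergence to a fixed point under a contraction condition, but does not relate that point to (1.1).

We address the question behind their proposal: can a small number of guided quadratic solves do the work of Meyer's model on every image? Our contributions are as follows.

- We construct a training-free *Multiscale Guided Variational Decomposition* (MGVD). It solves (1.1) and (1.2) to expected relative accuracy $\varepsilon$ with $O(\log^3n+\varepsilon^{-4}\log^2n)$ instances of (1.3). The bound is independent of $f$ and of the parameters (Theorem 5.2).
- The weights of MGVD satisfy the duality relation $W_2\propto W_1^{-1}$ up to a factor polynomial in $\log n$ and $1/\varepsilon$. This yields a fast inner solver and a total cost of $n\varepsilon^{-7}\log^{O(1)}(n/\varepsilon)$ operations (Theorem 5.4).
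- For linear filters, the best worst-case approximation factor in (1.2) is of order $\sqrt n$ (Proposition 3.2).

Section 2 discusses earlier work. Section 3 treats the quadratic model, Section 4 defines MGVD, and Section 5 gives the main results. Section 6 concludes, and Appendix A contains the longer proofs.

## 2. Related Work

The $G$-norm is often replaced by a Sobolev norm [3], or the whole model by a filter [4]. Methods that retain it include alternating projections [5], first-order schemes [6, 7] and second-order cone programming [8]. The standard first-order bounds involve Euclidean diameters that grow polynomially with $n$. The standard interior-point bound is of order $\sqrt n\log(1/\varepsilon)$ Newton steps. We know of no earlier nearly linear bound for (1.1) or (1.2), even at a fixed relative accuracy.

More is known when only one of the two norms is present. Undirected maximum flow, which is closely related to evaluating $\|\cdot\|_G$, can be approximated in almost linear time [9, 10]. So can isotropic TV denoising [11], for which grid-independent rates are also available [12]. The flow algorithm of [10] starts from a *linear* routing scheme that loses only a factor $n^{o(1)}$. Proposition 3.2 shows that Meyer's model has no such scheme.

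The closest analyses of reweighted least squares are those of Christiano et al. [13], Chin et al. [14] and Ene and Vladu [15]. They need about $n^{1/3}$ solves at fixed accuracy, for either an $\ell_1$-type or an $\ell_\infty$ objective. We treat the coupled problem and use the geometry of the grid to reach a polylogarithmic count.

Several ingredients are classical. The updates are multiplicative weights [16], which for $\ell_\infty$ problems go back to Lawson [17]. Our correction step is a Calderón–Zygmund stopping construction in the spirit of Lipschitz truncation [18] and of adaptive averaging in BV [19], carried out on a randomly shifted quadtree [20]. Majorizing a weight by one that is stable under averaging is standard for Muckenhoupt weights [21]. The factored preconditioner follows the idea of [22]. The use of window averages of squares to guide (1.3) comes from [1].

## 3. Spatially-adaptive quadratic model

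The pixels form an $n_1\times n_2$ grid $\Omega$ with $n_1,n_2\ge2$. The gradient uses forward differences, with the anti-reflective boundary conditions of [1] or with Neumann conditions. Let $(du)_e$ be the forward difference of $u$ along a grid edge $e$. Then:

**(P)** Each component of $(\nabla u)_i$ is either identically zero or equal to $(du)_e$ for an edge $e$ at $i$. Every edge occurs at least once, and at most once at each of its endpoints.

For a field $\zeta\in(\mathbb R^2)^\Omega$, let $|\zeta|$ be the vector of pixelwise lengths, and put $\|\zeta\|_1=\sum_i|\zeta_i|$ and $\|\zeta\|_\infty=\max_i|\zeta_i|$. Products, quotients and inequalities of vectors are pixelwise, and $\sum v$ is the sum of the entries of $v$. We write $X$ for the space of zero-mean images and $f^\circ$ for the projection of $f$ onto $X$. The letter $C$ denotes absolute constants.

Set $D_1=\lambda_1\nabla$, $D_2=-\nabla/\lambda_2$ and $q=\lambda_2\xi$. The texture is then $t=D_2^\top q$, and the residual is $z=f-c-D_2^\top q$. The function

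$$\mathcal E(c,q)=\tfrac12\|z\|_2^2+\|D_1c\|_1+\|q\|_\infty$$

satisfies $E(c,t)\le\mathcal E(c,q)$ and $\min\mathcal E=E^*$.

For positive $\sigma,\omega\in\mathbb R^n$, take $W_1=\lambda_1\operatorname{diag}(1/\sigma)$ and $W_2=\lambda_2\operatorname{diag}(\omega)$ in both coordinate directions. The objective of (1.3) becomes

$$\mathcal J(c,q)=\tfrac12\|z\|_2^2+\tfrac12\sum\frac{|D_1c|^2}{\sigma}+\tfrac12\sum\omega|q|^2 .\tag{3.1}$$

To allow inexact solves, we introduce a dual field $p$, put $r=D_1^\top p$, and define

$$Q=\mathcal J(c,q)+\tfrac12\|r\|_2^2+\tfrac12\sum\sigma|p|^2+\tfrac12\sum\frac{|D_2r|^2}{\omega}.\tag{3.2}$$

**Proposition 3.1.** *For all $(c,q,p)$,*

$$Q-\langle r,f\rangle=\tfrac12\|z-r\|_2^2+\tfrac12\sum\frac{|D_1c-\sigma p|^2}{\sigma}+\tfrac12\sum\frac{|D_2r-\omega q|^2}{\omega}.\tag{3.3}$$

*This gap vanishes if $(c,q)$ minimizes $\mathcal J$ and $p=D_1c/\sigma$.*

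*Proof.* Expand the squares and use $\langle r,f\rangle=\langle r,z\rangle+\langle p,D_1c\rangle+\langle D_2r,q\rangle$. The optimality conditions for (3.1) are $z=D_1^\top(D_1c/\sigma)$ and $D_2z=\omega q$. ∎

We call $(c,q,p)$ an *$\varepsilon$-solution* of (3.1) if the gap (3.3) is at most $\varepsilon$.

With image-independent weights, (1.3) is a linear filter. The next result determines what such filters can achieve.

**Proposition 3.2 (Limits of linear filters).** *Let $\lambda=\sqrt n$. For every linear map $F$ there is a nonconstant $f$ with $E_0(Ff)\ge\sqrt n\,E_0^*/256$. Conversely, for every $\lambda>0$ some linear $F$ satisfies $E_0(Ff)\le\sqrt{2n}\,E_0^*$ for all $f$.*

*Proof.* Choose at least $n/3$ disjoint pairs of horizontally adjacent pixels. Let $u_j$ equal $1$ and $-1$ on the $j$th pair and $0$ elsewhere. Then $\|u_j\|_{\rm TV}\le16$, and $\|\sum_j\pm u_j\|_G\le1$ for all signs. We use $\langle u,v\rangle\le\|u\|_{\rm TV}\|v\|_G$.

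Suppose $\langle Fu_j,u_j\rangle\le1$ for some $j$, and take $f=u_j$. Then $\|f-Ff\|_G\ge1/16$, whereas $E_0^*\le16$. Otherwise, averaging over signs gives $f=\sum_j\pm u_j$ with $\langle Ff,f\rangle\ge n/3$. Then $\|Ff\|_{\rm TV}\ge n/3$, whereas $E_0^*\le\sqrt n$.

For the converse, minimize $\Phi=(\|\nabla c\|_2^2+\lambda^2\|\xi\|_2^2/n)^{1/2}$ subject to $c+\operatorname{div}\xi=f$. The minimizer is linear in $f$, and $\Phi\le\|\nabla c\|_1+\lambda\|\xi\|_\infty\le\sqrt{2n}\,\Phi$. ∎

## 4. Multiscale Guided Variational Decomposition (MGVD) framework

The usual bound on the number of multiplicative updates grows with the largest values of $|p|$ and $|q|$, while a quadratic solve controls only their weighted mean squares. We therefore cap the updates at a level $R$ and correct each solution where it is too large.

The difficulty is that correcting the texture also changes the cartoon. The corrected region must be small for both weight maps at once. We achieve this by giving the two maps a common floor, obtained by averaging at all scales.

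### 4.1. Multiscale window averages

Let $J=\lceil\log_2\max(n_1,n_2)\rceil$, $v_j=\min(n_1,2^j)\min(n_2,2^j)$ and $\Lambda=289(J+1)$. For pixels $i,l$, define

$$K_j(i,l)=v_j^{-1}\,\mathbf 1\{\|i-l\|_\infty\le2^{j+3}\},\qquad A=\Lambda^{-1}\sum_{j=0}^JK_j .$$

With running sums, applying $A$ costs $O(n\log n)$ operations.

**Lemma 4.1.** *The matrix $A$ is symmetric and its row sums are at most $1$. Moreover $A_{ii}\ge1/\Lambda$, $A_{il}\ge1/(\Lambda n)$, and $A^2\le16A$ entrywise.*

*Proof.* A window of $K_j$ contains at most $289v_j$ pixels. The two lower bounds come from $K_0$ and $K_J$. For $j\le k$, the entries of $K_jK_k$ and $K_kK_j$ are at most $289/v_k$ and vanish beyond distance $2^{k+4}$. Both matrices are thus entrywise at most $4\cdot289\,K_{\min(k+1,J)}$. Summing over all pairs gives $(\sum_jK_j)^2\le16\Lambda\sum_jK_j$. ∎

### 4.2. Quadtree correction

Fix a nonnegative $Z\in\mathbb R^n$ and $R\ge32$, and put $\rho=R/16$. Draw an offset $(\theta_1,\theta_2)$ uniformly from $\{0,\dots,2^J-1\}^2$. For $0\le j\le J$, cut the grid in direction $\alpha\in\{1,2\}$ between positions $x$ and $x+1$ whenever

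$$x\equiv\theta_\alpha\pmod{2^j},\qquad 2^j\le x\le n_\alpha-2^j .$$

The resulting rectangles are the *cells of level $j$*. These partitions are nested. Level $0$ consists of single pixels, and level $J$ consists of $\Omega$.

A *face* is the set of edges joining two adjacent cells of the same level. For an edge $e=\{i,l\}$, put $M_e=\sqrt{Z_i}+\sqrt{Z_l}$. A face is *heavy* if the mean of $M_e$ over it exceeds $\rho$.

Starting from $\Omega$, split each cell of level $j+1$ into its cells of level $j$, unless one of those has a heavy face. The cells left unsplit are the *leaves*. Let $B$ be the union of the leaves of positive level, and let $B^+$ consist of $B$ and its neighboring pixels. Let $S$ be the orthogonal projection that replaces an image by its mean on each leaf.

**Lemma 4.2 (Truncation).** *The construction has the following properties.*

1. *For every image $u$, $\ \|\nabla(I-S)u\|_1\le17\sum_{i\in B}|(\nabla u)_i|$.*
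2. *For every field with $|\zeta|\le\sqrt Z+1$ there is a field $\zeta^\sharp$ with*
$$\nabla^\top\zeta^\sharp=S\nabla^\top\zeta,\qquad\|\zeta^\sharp\|_\infty\le R-1,\qquad\zeta^\sharp=\zeta\ \text{ outside }B^+ .$$
3. *For every pixel, $\ \mathbb P(i\in B^+)\le2^{11}\Lambda\,(AZ)_i/R^2$.*

*The leaves and $\zeta^\sharp$ can be computed in $O(n\log n)$ operations.*

The proof is in Appendix A.1.

### 4.3. The algorithms

One stage improves a given decomposition $(c^0,q^0)$, with residual $z^0$ and energy $V=\mathcal E(c^0,q^0)>0$. Dividing $f,c,\xi,\lambda_1,\lambda_2$ by $\sqrt V$ divides the energy by $V$. We apply this scaling on entry and undo it on exit, so that $V=1$ within the stage.

**Algorithm 1 (One stage, with accuracy $\varepsilon\in(0,1]$).**

Set $R=2^{11}\Lambda\varepsilon^{-2}$, $\eta=\varepsilon/R$ and $T=\lceil R\varepsilon^{-2}\log(n+2)\rceil$. Initialize $(a,m,s)\in\mathbb R^n\times\mathbb R\times\mathbb R$ and $b\in\mathbb R^n$ as uniform probability vectors, of lengths $n+2$ and $n$. For $k=1,\dots,T$:

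1. *Form the weights.* With $\nu=a+b+|D_1c^0|+(z^0)^2$ and $w=A\nu$, set
$$\sigma=a+\varepsilon w,\qquad\omega=\frac b{m+\varepsilon}+\varepsilon w .$$
2. *Solve.* Compute an $\varepsilon$-solution $(c,q,p)$ of (3.1), and put $r=D_1^\top p$.
3. *Compute local statistics.* With $Z=|p|^2+|q|^2$, set
$$g=\min\{R,|p|+\varepsilon^2AZ\},\quad h=\min\{R,|q|+\varepsilon^2AZ\},\quad\gamma=\min\{R,\|D_2r\|_1\}.$$
4. *Update.* Multiply $(a,m,s)$ entrywise by $1+\eta(g,\gamma,1)$, and $b$ by $1+\eta h$. Normalize both to sum $1$.
5. *Correct.* Apply Section 4.2 to $Z$ with an independent offset, and record
$$c'_k=c^0+S(c-c^0),\qquad q'_k=q^0+(q-q^0)^\sharp .$$

Return the average of the pairs $(c'_k,q'_k)$.

Step 5 is well defined because $\|q^0\|_\infty\le1$, and it has no effect on later weights in the stage. The vector $a$ estimates the edge strength of the cartoon, $m$ estimates the texture cost, and $b$ locates the maxima of the texture field. The variable $s$ is a slack.

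**Algorithm 2 (MGVD).**

If $f$ is constant, return $(f,0)$. Otherwise:

1. Put the mean of $f$ in the cartoon. Assign all of $f^\circ$ to the cartoon, the texture or the residual, whichever gives the least $\mathcal E$. For the texture, use a field supported on a fixed spanning tree.
2. Run $\lceil C\log n\rceil$ successive stages with a small absolute accuracy $\varepsilon_1$.
3. Run one stage with accuracy $\varepsilon_1\varepsilon$.

## 5. Convergence Analysis for MGVD

### 5.1. Number of quadratic solves

The main estimate, proved in Appendix A.2, holds for an arbitrary input.

**Theorem 5.1 (One stage).** *There are absolute constants $\varepsilon_0\in(0,1]$ and $C_1$ such that, for $\varepsilon\le\varepsilon_0$, the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(\hat c,\hat q)\le E^*+C_1\varepsilon\,\mathcal E(c^0,q^0).$$

**Theorem 5.2 (Global convergence).** *Let $f\in\mathbb R^n$, $\lambda_1,\lambda_2>0$ and $0<\varepsilon\le1$. Algorithm 2 uses*

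$$O(\log^3n+\varepsilon^{-4}\log^2n)$$

*solves of (1.3), and its output satisfies $\mathbb E\,E(\hat c,\hat t)\le(1+\varepsilon)E^*$. For every $\lambda>0$, the same bound on the number of solves suffices to obtain $\mathbb E\,E_0(\hat c)\le(1+\varepsilon)E_0^*$. The implied constant is absolute.*

*Proof.* On $X$, the Euclidean, TV and $G$ norms and the maximum of the spanning-tree field agree up to factors $n^{O(1)}$. In an optimal decomposition, one of the three components has a zero-mean part of Euclidean norm at least $\|f^\circ\|_2/3$. Hence the initial energy satisfies $V_0\le n^{O(1)}E^*$.

Take $\varepsilon_1=\min\{\varepsilon_0,1/(3C_1)\}$, and let $V_l$ be the energy after $l$ stages. Theorem 5.1, applied conditionally on the input, gives $\mathbb EV_{l+1}\le E^*+\mathbb EV_l/3$. After $O(\log n)$ stages we have $\mathbb EV_l\le3E^*$, and the last stage gives $(1+\varepsilon)E^*$. A stage of accuracy $\varepsilon$ uses $O(\varepsilon^{-4}\log^2n)$ solves.

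For (1.2), the same norm equivalences give $E_0^*\ge k_0:=n^{-C}\min(1,\lambda)\|f^\circ\|_2$. Apply the first part with $(\lambda_1,\lambda_2)=(\delta,\delta\lambda)$, where $\delta=\varepsilon k_0/(8n)$. Then $E^*\le\delta E_0^*$. Since $\|z\|_{\rm TV}\le4\sqrt n\|z\|_2$, moving the residual into the cartoon gives

$$\delta E_0(c+z)\le E(c,t)+8n\delta^2 .$$

Thus $\mathbb E\,E_0(c+z)\le(1+2\varepsilon)E_0^*$. Replace $\varepsilon$ by $\varepsilon/2$. ∎

The excess energy is nonnegative, so the relative error is at most $2\varepsilon$ with probability at least $1/2$. Keeping the best of $k$ runs lowers the failure probability to $2^{-k}$.

### 5.2. Computational cost

Eliminating $q$ from (3.1) gives a fourth-order system, to which Laplacian solvers do not directly apply. The common floor $\varepsilon w$ resolves this as well. We count arithmetic operations on real numbers, including square roots.

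**Proposition 5.3 (Near duality and fast solves).** *In every iteration of Algorithm 1,*

$$\frac{\max_i\sigma_i/\omega_i}{\min_i\sigma_i/\omega_i}\le\kappa:=4\Lambda^2\varepsilon^{-3},$$

*and an $\varepsilon$-solution can be computed in an expected $n\varepsilon^{-3}\log^{O(1)}(n/\varepsilon)$ operations.*

The proof is in Appendix A.3. The rest of an iteration costs $O(n\log n)$, so Theorem 5.2 gives our final result.

**Theorem 5.4 (Nearly linear time).** *Both forms (1.1) and (1.2) of Meyer's model can be solved to expected relative error $\varepsilon$ in an expected*

$$n\,\varepsilon^{-7}\log^{O(1)}(n/\varepsilon)$$

*operations, uniformly in the image and the regularization parameters.*

## 6. Conclusion

With a suitable guide, polylogarithmically many solves of the quadratic model of [1] attain Meyer's minimum to any fixed relative accuracy, at nearly linear total cost. No linear filter comes within a factor $o(\sqrt n)$.

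The result concerns the guide constructed here. Unlike the guides of [1], it uses all window sizes, remembers its previous weights, and returns an average of corrected iterates. The output of a trained network can nevertheless serve as the input in Theorem 5.1. Our guarantee is on the energy, since Meyer's minimizers need not be unique. The constants are large, and we report no experiments. A practical implementation and a better dependence on $\varepsilon$ remain open.

## Appendix A. Proofs and technical estimates

### A.1. Proof of Lemma 4.2

A cell of level $j$ has extent between $\min(n_\alpha,2^j)$ and $3\cdot2^j$ in direction $\alpha$. If there is a level-$j$ cut in that direction, the extent is at least $2^j$. We write $u_P$ for the mean of $u$ on a cell $P$.

**Routing inside a cell.** Suppose the edges leaving $P$ carry numbers of modulus at most $1$. Let $y_i$ be the sum of these numbers at the pixel $i\in P$. We claim that there is a flow $\psi$ on the interior edges of $P$ with

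$$d^\top\psi=y-y_P\ \text{ on }P,\qquad|\psi_e|\le5 .\tag{A.1}$$

Consider the numbers on one side, say the left. Let $P$ have width $\ell$ and height $\ell'$. That side lies on a cut, so $\ell'\le3\ell$. Spread each number evenly along its row, using horizontal flows of modulus at most $1$. Then equalize within each column. The flow across the $x$th edge of a column has modulus at most $2x(\ell'-x)/(\ell\ell')\le3/2$. Adding the four sides gives the bound $1+1+\frac32+\frac32=5$.

**Part 1.** For an edge $e$ leaving $P$, let $i(e)$ be its endpoint in $P$. Apply (A.1) to the signs of $u_{i(e)}-u_P$. This gives

$$\sum_{e\text{ leaving }P}|u_{i(e)}-u_P|=\langle\psi,du\rangle\le5\sum_{e\subset P}|(du)_e| .$$

Summing over the leaves in $B$ and including their interior edges, we obtain

$$\sum_e|(d(I-S)u)_e|\le6\sum_{e\subset B}|(du)_e|.$$

By (P), passing from $d$ to $\nabla$ costs a factor $2$ on the left and $\sqrt2$ on the right. Finally, $12\sqrt2<17$.

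**Part 2.** Let $\varphi_e$ be the sum of the components of $\zeta$ that represent $e$. Then $d^\top\varphi=\nabla^\top\zeta$ and $|\varphi_e|\le M_e+2$.

No leaf has a heavy face, because it is either $\Omega$ or the result of a split. By nestedness, the edges between two adjacent leaves form a face of the leaf of lower level, or of both if the levels agree. On each such face, replace $\varphi$ by its mean. The new values have modulus at most $\rho+2\le2\rho$, and the sum of $d^\top\varphi$ over each leaf is unchanged.

Now use (A.1) to replace the flow inside each leaf so that the divergence is constant on that leaf. The resulting flow $\varphi'$ satisfies $d^\top\varphi'=S\nabla^\top\zeta$ and $|\varphi'_e|\le10\rho$. It agrees with $\varphi$ on edges with no endpoint in $B$, since each of these is a face by itself.

For each edge meeting $B$, put $\varphi'_e$ in one component representing $e$, and $0$ in the other if there is one. Set the components in $B$ that represent no edge to $0$. Keep all remaining components of $\zeta$. This defines $\zeta^\sharp$, which agrees with $\zeta$ outside $B^+$.

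A kept component belongs to a pixel $i\notin B$. Such a pixel has no heavy face, so $\sqrt{Z_i}\le\rho$. Hence all components of $\zeta^\sharp$ are at most $10\rho$ in modulus, and $\|\zeta^\sharp\|_\infty\le15\rho\le R-1$. The construction takes $O(n)$ operations per level.

**Part 3.** If $i\in B^+$, then for some $j<J$ there is a heavy face of level $j$ whose endpoints all lie within distance $6\cdot2^j+1\le2^{j+3}$ of $i$.

Suppose its edges have direction $1$. There are at least $\min(n_2,2^j)$ of them, so by Cauchy–Schwarz the sum of $M_e^2$ over the face exceeds $\rho^2\min(n_2,2^j)$. A fixed edge crosses a level-$j$ cut with probability at most $2^{-j}$. By Markov's inequality, such a face exists with probability at most $(\rho^2v_j)^{-1}\sum M_e^2$, where the sum runs over the edges of direction $1$ in the window.

The same holds in direction $2$. Since $M_e^2\le2(Z_l+Z_{l'})$ for $e=\{l,l'\}$, and each pixel meets at most four edges,

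$$\mathbb P(i\in B^+)\le8\rho^{-2}\sum_j(K_jZ)_i=2^{11}\Lambda(AZ)_i/R^2 .\qquad∎$$

### A.2. Proof of Theorem 5.1

We work with $\mathcal E(c^0,q^0)=1$, so $E^*\le1$. The solutions of the quadratic problems do not depend on the offsets. We condition on these solutions and take expectations over the offsets only. Steps 1–4 concern a single iteration, with $Q$ as in (3.2). Note that $\sum w\le\sum\nu\le4$.

**Step 1: the corrected region is small.** Let $\pi_i=\mathbb P(i\in B^+)$. Lemma 4.2 and the choice of $R$ give

$$R\pi\le\varepsilon^2AZ.\tag{A.2}$$

Both $\sigma$ and $\omega$ dominate $\varepsilon w$, so $\langle\nu,AZ\rangle=\langle w,Z\rangle\le2Q/\varepsilon$. Lemma 4.1 gives $\langle w,AZ\rangle\le16\langle w,Z\rangle$. Consequently

$$\varepsilon^2\langle\nu,AZ\rangle\le2\varepsilon Q,\qquad R\langle\nu+w,\pi\rangle\le34\varepsilon Q.\tag{A.3}$$

Each of $\nu,\sigma,\omega$ is at most $(\nu+w)/\varepsilon$, so its inner product with $\pi$ is at most $34Q/R\le\varepsilon^2Q/2$. Cauchy–Schwarz, $\pi^2\le\pi$ and (3.2) now give

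$$\langle\pi,|D_1c|\rangle\le\varepsilon Q,\qquad\langle\pi,|D_2r|\rangle\le\varepsilon Q,\qquad\|r\|_2\langle\pi,\nu\rangle^{1/2}\le\varepsilon Q.\tag{A.4}$$

**Step 2: the correction is cheap.** By Lemma 4.2(2), the residual of $(c',q')$ is $z'=Sz+(I-S)z^0$. Orthogonality gives

$$\|z'\|_2^2\le\|z\|_2^2+\sum_{i\in B}(z_i^0)^2.$$

Also $c'=c-(I-S)(c-c^0)$. Since $\nu\ge|D_1c^0|+(z^0)^2$, Lemma 4.2(1), (A.3) and (A.4) imply

$$\mathbb E\big[\tfrac12\|z'\|_2^2+\|D_1c'\|_1\big]\le\tfrac12\|z\|_2^2+\|D_1c\|_1+C\varepsilon Q.\tag{A.5}$$

The fields $q'$ and $p^\sharp$ are bounded by $R$, and they equal $q$ and $p$ outside $B^+$. Hence (A.2) gives

$$\mathbb E|q'|\le h,\qquad\mathbb E|p^\sharp|\le g.\tag{A.6}$$

**Step 3: an upper bound for $Q$.** Let $(c^*,q^*)$ minimize $\mathcal E$, with residual $z^*$. Put

$$a^*=|D_1c^*|,\qquad m^*=\|q^*\|_\infty,\qquad s^*=1-\textstyle\sum a^*-m^*.$$

Since $E^*\le1$, the triple $(a^*,m^*,s^*)$ is a probability vector. Define

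$$\Gamma^*=\langle a^*,g\rangle+m^*\gamma+s^*,\qquad\Gamma=\langle a,g\rangle+m\gamma+s .$$

We test $Sr$ against the optimal decomposition of $f$, and $(I-S)r$ against the input decomposition.

Lemma 4.2(1) and (A.4) give $\mathbb E\|D_2(I-S)r\|_1\le17\varepsilon Q$. Moreover $\|D_2r\|_1^2\le2Q\sum\omega\le10Q/\varepsilon$, so

$$\|D_2r\|_1\le\gamma+\|D_2r\|_1^2/R\le\gamma+\varepsilon Q .$$

Using $Sr=D_1^\top p^\sharp$ and (A.6), we obtain

$$\begin{aligned}\mathbb E\langle Sr,f\rangle&=\mathbb E\big[\langle p^\sharp,D_1c^*\rangle+\langle D_2Sr,q^*\rangle+\langle Sr,z^*\rangle\big]\\&\le\langle a^*,g\rangle+m^*\gamma+\tfrac12\|z^*\|_2^2+\tfrac12\|r\|_2^2+18\varepsilon Q\\&=E^*+\Gamma^*-1+\tfrac12\|r\|_2^2+18\varepsilon Q .\end{aligned}$$

For the other part, write

$$\langle(I-S)r,f\rangle=\langle p-p^\sharp,D_1c^0\rangle+\langle D_2(I-S)r,q^0\rangle+\langle(I-S)r,z^0\rangle .$$

We have $|p-p^\sharp|\le(Z/R+2R)\mathbf 1_{B^+}$ and $Z/R\le\Lambda AZ/R\le\varepsilon^2AZ$. By (A.3), the first term has expectation at most $70\varepsilon Q$. The second has expectation at most $17\varepsilon Q$. Since $(I-S)r$ is supported in $B$, the third has expectation at most $\|r\|_2\langle\pi,\nu\rangle^{1/2}\le\varepsilon Q$.

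Finally $Q\le\langle r,f\rangle+\varepsilon$, and therefore

$$Q-\tfrac12\|r\|_2^2\le E^*+\Gamma^*-1+C\varepsilon(1+Q).\tag{A.7}$$

**Step 4: a lower bound for $Q$.** Put $\mu=m+\varepsilon\le2$. At every pixel,

$$\frac{|D_1c|^2}{2\sigma}+\frac{\sigma|p|^2}2\ge|D_1c|+\sigma|p|-\sigma,\qquad\frac{\omega|q|^2}2+\frac{|D_2r|^2}{2\omega}\ge\mu\omega|q|+\mu|D_2r|-\mu^2\omega .$$

The weights satisfy

$$\sigma\ge a,\qquad\mu\omega\ge b,\qquad\textstyle\sum\sigma\le\sum a+4\varepsilon,\qquad\mu^2\sum\omega\le m+17\varepsilon.$$

By (A.3), $\langle a,|p|\rangle+\langle b,|q|\rangle\ge\langle a,g\rangle+\langle b,h\rangle-2\varepsilon Q$. Summing over pixels and using $\sum a+m=1-s$ yields

$$Q-\tfrac12\|r\|_2^2\ge U+\Gamma-1-C\varepsilon(1+Q),\qquad U:=\tfrac12\|z\|_2^2+\|D_1c\|_1+\langle b,h\rangle .\tag{A.8}$$

The same bounds and Cauchy–Schwarz give

$$\Gamma\le1+\langle a,|p|\rangle+\mu\|D_2r\|_1+2\varepsilon Q\le1+8\sqrt Q+2\varepsilon Q.\tag{A.9}$$

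**Step 5: averaging over iterations.** A bar denotes the average over $k=1,\dots,T$. Let $x_k$ be any fixed coordinate of $(g_k,\gamma_k,1)$. The normalizing factor for $(a,m,s)$ in iteration $k$ is $1+\eta\Gamma_k$. Each coordinate starts at $1/(n+2)$ and ends at most at $1$, so

$$\prod_k(1+\eta x_k)\le(n+2)\prod_k(1+\eta\Gamma_k).$$

Take logarithms. Use $\log(1+y)\ge y/(1+\varepsilon)$ on $[0,\varepsilon]$, and $\log(n+2)\le\varepsilon\eta T$. This gives $\bar x\le(1+\varepsilon)(\bar\Gamma+\varepsilon)$. Averaging the coordinates with weights $(a^*,m^*,s^*)$ gives

$$\overline{\Gamma^*}\le(1+\varepsilon)(\bar\Gamma+\varepsilon).\tag{A.10}$$

By (3.3), $\frac12\|r\|_2^2\le\|z\|_2^2+2\varepsilon$. Hence $Q\le3(Q-\frac12\|r\|_2^2)+2\varepsilon$. Combining this with (A.7), (A.9) and (A.10) gives

$$\bar Q\le C\big(1+\bar Q^{1/2}+\varepsilon\bar Q\big).$$

For a small absolute $\varepsilon_0$, it follows that $\bar Q\le C$. Then $\bar\Gamma\le C$ by (A.9), and $\overline{\Gamma^*}\le\bar\Gamma+C\varepsilon$ by (A.10). Comparing (A.7) with (A.8), we conclude that

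$$\bar U\le E^*+C\varepsilon.\tag{A.11}$$

**Step 6: the maximum of the texture field.** By convexity, $(1+\varepsilon)^{y/R}\le1+\eta y$ on $[0,R]$. The offsets are independent, so (A.6) and the update of $b$ give

$$\mathbb E\sum_i(1+\varepsilon)^{\sum_k|q'_{k,i}|/R}\le\sum_i\prod_k(1+\eta h_{k,i})=n\prod_k\big(1+\eta\langle b_k,h_k\rangle\big).$$

By Jensen's inequality, the left side is at least $(1+\varepsilon)^{T\,\mathbb E\|\hat q\|_\infty/R}$. Taking logarithms gives

$$\mathbb E\|\hat q\|_\infty\le(1+\varepsilon)\big(\overline{\langle b,h\rangle}+\varepsilon\big).$$

The other two terms of $\mathcal E$ are convex and are controlled by (A.5). Together with (A.11), this yields

$$\mathbb E\,\mathcal E(\hat c,\hat q)\le(1+\varepsilon)\bar U+C\varepsilon(1+\bar Q)\le E^*+C_1\varepsilon .\qquad∎$$

### A.3. Proof of Proposition 5.3

Lemma 4.1 gives $\nu\le\Lambda w$ and $1/(\Lambda n)\le w\le4$. Thus

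$$\varepsilon w\le\sigma\le2\Lambda w,\qquad\varepsilon w\le\omega\le2\Lambda w/\varepsilon,$$

which proves the bound by $\kappa$.

**Preconditioning.** We work on $X$. The weighted graph Laplacians $L_1=D_1^\top\sigma^{-1}D_1$ and $L_2=D_2^\top\omega^{-1}D_2$ are positive definite there. With $\beta=(\lambda_1\lambda_2)^{-2}\min_i\sigma_i/\omega_i$, they satisfy $\beta L_1\preceq L_2\preceq\kappa\beta L_1$. By the optimality conditions, the residual $r_\star$ of the exact solution solves

$$Hr_\star=f^\circ,\qquad H=I+L_2+L_1^{-1}.$$

Put $\tau=1+\sqrt\beta$ and $N=L_1(I+\tau L_1)^{-1}(I+\beta\tau^{-1}L_1)^{-1}$. Then

$$N^{-1}=L_1^{-1}+(\tau+\beta/\tau)I+\beta L_1 .$$

We have $1\le\tau+\beta/\tau\le1+2\sqrt\beta$ and $2\sqrt\beta\,I\preceq L_1^{-1}+\beta L_1$. Hence $\frac12N^{-1}\preceq H\preceq\kappa N^{-1}$. The iteration

$$r\leftarrow r+\kappa^{-1}N(f^\circ-Hr),\tag{A.12}$$

started at $0$, therefore contracts the error in the $H$-norm by the factor $1-1/(2\kappa)$.

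**Inexact inverses.** Each step of (A.12) requires three symmetric diagonally dominant solves with $O(n)$ nonzeros. For such a matrix $M$ and a vector $y$ in its range, the algorithm of Spielman and Teng [23] returns $x$ with $\|x-M^+y\|_M\le\delta\|M^+y\|_M$, with failure probability at most $\delta$, in expected time $n\log^{O(1)}(n/\delta)$. We project its outputs onto $X$.

The bounds on $\sigma$ and $\omega$ show that $L_1$ and $L_2$ have condition numbers $(n/\varepsilon)^{O(1)}$, whatever $\lambda_1$ and $\lambda_2$ are. The condition number of a sum of positive definite matrices is at most the largest condition number of a summand. So the same bound holds for $H$ and for the factors of $N$.

One inexact step thus adds an error of $H$-norm at most $\delta(n/\varepsilon)^{O(1)}(\|r\|_H+\|r_\star\|_H)$. Also

$$\|r_\star\|_H^2=2\min\mathcal J\le2\mathcal J(c^0,q^0)\le(n/\varepsilon)^{O(1)}.$$

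Fix a constant $C'$, and let $\delta$ be a sufficiently high power of $\varepsilon/n$. After $O(\kappa\log(n/\varepsilon))$ steps and one further solve with $L_1$, we obtain $\tilde c\in X$ such that $r=L_1\tilde c$ satisfies $\|r-r_\star\|_H\le(\varepsilon/n)^{C'}$.

**Recovering an $\varepsilon$-solution.** Set $c=\tilde c+f-f^\circ$, $p=D_1\tilde c/\sigma$ and $q=D_2r/\omega$. Then $r=D_1^\top p$ and $z=r+e$, where $e=H(r_\star-r)$.

Let $M$ be the matrix of largest norm among $I$, $L_1^{-1}$ and $L_2$. In these three cases, respectively, leave $e$ in the residual, add it to $c$, or add it to the texture through the spanning-tree field. In each case the gap (3.3) is at most

$$(n/\varepsilon)^{O(1)}\,\|e\|_2^2/\|M\|\le(n/\varepsilon)^{O(1)}\|r-r_\star\|_H^2,$$

because $\|M\|\ge\|H\|/3$. This is at most $\varepsilon$ for a large absolute $C'$. The gap can be evaluated in $O(n)$ operations, so a failed run is detected and repeated. ∎
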